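# Exact Optimality of Magnitude Pruning in the Teacher-Student Setup

Claude

*Autonomous unpublished manuscript*

## Abstract

Pruning methods are usually compared with one another, and little is known about the best network that a given number of weights can buy. We study this optimum in the teacher-student setup in the thermodynamic limit. Merging duplicate nodes, removing the smallest weights and rescaling gives an explicit curve of generalization error (GE) against the number of edges. We prove that this curve is exactly optimal in three settings.

First, for the standard erf teacher with Gaussian weights, when up to a quarter of the teacher's edges are removed, no one-hidden-layer network of the same size does better, whatever its width, mask, weights and activations. Second, the same holds at every budget and for every symmetric weight distribution if the activation has no Hermite components of degrees two to four. Third, for every odd activation and every budget, no mask chosen from weight magnitudes does better, even after globally optimal retraining.

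For the erf teacher the curve has a phase transition. Edges are removed until about 42% remain, and after that whole nodes are removed. Masks chosen independently of the teacher never improve on node pruning.

## 1 Introduction

Trained neural networks can lose many of their weights with little loss of accuracy. Two observations recur in the empirical literature. Sparse networks outperform dense ones with the same number of parameters, and deleting the weights of smallest magnitude is hard to beat [3, 9].

Acharyya et al. [1] brought the questions of how to prune and what to prune into the teacher-student framework. They showed that node pruning with a Determinantal Point Process (DPP) beats random node pruning. They also found that random edge pruning beats DPP node pruning without reweighting, and that the order reverses when output weights are rescaled. They conjectured that, for a fixed method and a small budget, edge pruning beats node pruning. These results rank particular procedures. They leave open how far any procedure is from the best possible.

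To answer that, one needs a lower bound against all networks with a given number of edges. A competitor may be much wider than the teacher. Its nodes may mix several teacher nodes, or have huge weights that cancel. Second-order analysis around the trained weights does not see such networks. We prove lower bounds that cover them and that match magnitude pruning with no loss in the error or in the number of edges.

Our contributions are as follows.

- We prove that magnitude pruning is optimal among all one-hidden-layer networks in the model of [1], once the student has a linear skip connection, whenever at least three quarters of the teacher's edges are kept (Theorem 2). The skip connection can be traded for one extra node.
- We determine the optimum among all such networks at every budget when the nonlinear part of the activation starts at degree five (Theorem 3).
- For every odd activation and every budget, we determine the optimum over masks that ignore the signs of the weights, followed by arbitrary retraining (Theorem 4).
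- We show that teacher-independent masks cannot beat DPP node pruning with reweighting (Theorem 5), and we locate the transition from edge pruning to node pruning (Corollary 1).

For the erf teacher we do not prove exact optimality against sign-dependent masks at budgets below three quarters.

## 2 Related Work

**Pruning Methods:** Classical edge pruning ranks weights by a quadratic model of the loss [14, 19] or by magnitude [13]. DIVNET [20] samples a diverse set of nodes from a DPP and reweights them. Frantar et al. [8] fit scaling laws for sparse networks and study the optimal sparsity empirically.

**Theoretical Guarantees for Pruning:** The closest optimality result is due to Gao et al. [10]. They prove that a weighted magnitude criterion is optimal for a single ReLU unit with Gaussian inputs. With one unit, no question of sharing edges between teacher nodes arises. Koyuncu [16] computes the limiting overlap between a Gaussian weight vector and its magnitude-pruned version, which is our function $h$, and propagates it through deep networks. That work evaluates magnitude pruning and does not bound its competitors.

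Compression into narrower dense networks is studied in [2, 23]. Ferre' et al. [7] separate node pruning from edge pruning when a random network is pruned to fit one target neuron. Kumar et al. [17] give information-theoretic barriers to pruning at initialization. Theorem 5 is an exact statement in that spirit for approximation error.

**Tools:** We use the framework of [11, 22] and the standard link between two-layer networks and tensor decomposition [21]. Our results are analogues of the Eckart-Young theorem [6] in which nonzero entries of the factors are counted instead of rank-one terms. The level-set rounding in Lemma 4 is familiar from densest subgraph problems [4]. Lemma 5 uses the Hoeffding decomposition [15] and the penalty that appears in the convex envelope of rank plus squared error [18].

## 3 Preliminaries

**Teacher and Student:** The input is $x\sim\mathcal N(0,I_N)$. The teacher and a student are
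$$f^*(x)=\sum_{m=1}^M g\Big(\frac{w_m^*\cdot x}{\|w_m^*\|}\Big),\qquad f(x)=b_0+b\cdot x+\sum_{k=1}^K g_k\Big(\frac{w_k\cdot x}{\sqrt N}\Big),$$
and the GE is $\epsilon(f)=\frac12\mathbb E_x(f-f^*)^2$. The functions $g_k$ are arbitrary, provided each term is square integrable. They absorb output weights and biases.

A *mask* assigns to each input $i$ a set $A_i\subseteq\{1,\dots,K\}$ and forces $w_{ki}=0$ for $k\notin A_i$. The student has *budget* $\rho\in[0,1]$ if $\sum_i|A_i|\le\rho MN$. We assume the following.

- (A1) $M$ is arbitrary but fixed, and $N\to\infty$.
- (A2) The $w^*_{mi}$ are i.i.d. from a symmetric law $\nu$ of variance one.
- (A3) $g$ is square integrable, and its coefficients $a_l$ in the orthonormal Hermite basis satisfy $a_2=0$. This includes all odd sigmoids.
- (A4) The affine term $b_0+b\cdot x$ is not charged to the budget.

The *standard model* is $\nu=\mathcal N(0,1)$ and $g(z)=\operatorname{erf}(z/\sqrt2)$, as in [1, 11]. Throughout, $o(1)$ tends to zero in probability and does not depend on the student's weights or activations.

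**Remark:** Lower bounds remain valid without (A4). In the standard model one dense erf node with small input weights approximates a linear term arbitrarily well. Dropping (A4) therefore adds at most $1/M$ to the budget of our construction.

**Classes of Masks:** Let $K$ be arbitrary but fixed as $N\to\infty$, as in [1]. A mask is *sign-blind* if it is a function of the magnitudes $|w^*_{mi}|$ and independent randomness. It is *oblivious* if it is independent of the teacher. In both cases the weights on the mask may depend on the teacher in any way.

Under the specialization ansatz of [1, 11], the trained student consists of copies of the teacher nodes. One-shot magnitude pruning of it is then sign-blind. Random edge pruning is oblivious. So is the full mask left by any method that keeps a prescribed number of nodes.

**The Pruning Curve:** For $\xi\sim\nu$ define
$$\psi(q)=\sum_{l\ge3}a_l^2q^l,\qquad h(s)=\sup\{\mathbb E[\xi^2\varphi(\xi)]:0\le\varphi\le1,\ \mathbb E\varphi(\xi)\le s\}.$$
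Thus $h(s)$ is the share of the squared norm carried by the largest fraction $s$ of a node's weights. Let $F=\psi\circ h$, let $\widehat F$ be its least concave majorant on $[0,1]$, and put
$$\mathcal E(\rho)=\frac M2\big(\psi(1)-\widehat F(\rho)\big).$$
In the standard model, with $\phi$ the normal density,
$$\psi(q)=\frac2\pi\Big(\arcsin\frac q2-\frac q2\Big),\qquad h(s)=s+2t\phi(t),\quad\text{where }\mathbb P(|\xi|>t)=s.$$

## 4 Optimal GE of a Pruned Network in Teacher-Student Setup

*Magnitude pruning with densities* $s_1,\dots,s_M$ is the following procedure.

1. Keep one reweighted copy of each teacher node, as DIVNET does in [1].
2. In node $m$, keep the $\lfloor s_mN\rfloor$ weights of largest magnitude, breaking ties by index.
3. Replace each node by its conditional expectation given the inputs it retains, and fit the affine term.

Taking $s_m=0$ removes the node. In the standard model, step 3 keeps the erf activation and asymptotically divides the surviving weights by $\sqrt{2-h(s_m)}$.

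**Theorem 1.** *Assume (A1)-(A4). Magnitude pruning has*
$$\epsilon(f)=\frac12\sum_{m=1}^M\big(\psi(1)-F(s_m)\big)+o(1).$$
*With budget $\rho$ it attains $\mathcal E(\rho)+o(1)$ whenever $\widehat F(\rho)=F(\rho)$. For every $\rho$ it attains $\mathcal E(\rho)+o(1)$ up to a rounding term of at most $\psi(1)/2$, the contribution of one node.*

### 4.1 Comparing Magnitude Pruning with Arbitrary Networks

In the next two theorems the student is unrestricted. In particular, its width may grow with $N$.

**Theorem 2.** *In the standard model, if $\rho\ge3/4$, then every student with budget $\rho$ satisfies*
$$\epsilon(f)\ge\frac M2\big(\psi(1)-\psi(h(\rho))\big)-o(1).$$
*Hence magnitude pruning with all densities equal to $\rho$ is optimal.*

**Theorem 3.** *Assume (A1)-(A4) and $a_3=a_4=0$. For every $\rho$, every student with budget $\rho$ satisfies $\epsilon(f)\ge\mathcal E(\rho)-o(1)$.*

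**Theorem 4.** *Assume (A1)-(A4). For every $\rho$, every student with a sign-blind mask and budget $\rho$ satisfies $\epsilon(f)\ge\mathcal E(\rho)-o(1)$.*

**Proof Idea of Theorems 3 and 4:** The nodes attached to input $i$ span a space of dimension at most $|A_i|$. Its overlaps with the teacher nodes define a fractional mask *on the teacher*, within the same budget. A fractional value forces the student to place energy on Hermite components that the teacher lacks. We show that this waste is large enough that randomly rounding the fractional mask gives a pruned teacher at least as good as the student.

**Proof Idea of Theorem 2:** At degree three, the same wasted energy could be charged to three different inputs, so the argument above fails. We instead construct a dual certificate from the inertia of the slices of the cubic tensor. We then bound the overlap between the three charges by explicit Gaussian integrals.

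**Remark 1.** Some restriction on low degrees is necessary. Take $M=2$, weights $\pm1$ and $g(z)=z^2$. The identity $2z_1^2+2z_2^2=(z_1+z_2)^2+(z_1-z_2)^2$ represents the teacher exactly with half of its edges.

**Remark 2.** In the case left open, the curve is still within a constant factor of the optimum. In the standard model every student with budget $\rho$ has $\epsilon(f)\ge\mathcal E(\rho)/3.3-o(1)$ (Appendix C).

### 4.2 Comparing Node and Edge Pruning

**Theorem 5.** *Assume (A1)-(A4). Every student with an oblivious mask and budget $\rho$ satisfies*
$$\epsilon(f)\ge\frac M2\psi(1)(1-\rho)-o(1).$$
*If $\rho M$ is an integer, equality is attained by keeping $\rho M$ distinct teacher nodes, that is, by DIVNET with the affine term refitted.*

So the advantage of random edge pruning found in [1] disappears when both networks are optimally reweighted. Theorem 5 of [1] treats the case in which the reweighting is a common scaling of the output weights.

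**Corollary 1.** *In the standard model, $F(s)/s$ has a unique maximizer $s^*\in(0,1)$. Among sign-blind masks with arbitrary retraining:*

1. *If $\rho\ge s^*$, it is optimal to keep all $M$ nodes at density $\rho$.*
2. *If $\rho\le s^*$ and $\rho M/s^*$ is an integer, it is optimal to keep $\rho M/s^*$ nodes at density $s^*$. The limiting GE is $\frac M2\psi(1)(1-\Gamma\rho)$, where $\Gamma=F(s^*)/(s^*\psi(1))>1$.*

Solving $sF'(s)=F(s)$ numerically gives $s^*\approx0.42$ and $\Gamma\approx1.60$. Below the transition, a dense network thus needs about 1.6 times as many edges as the sparse one to reach the same GE.

| Budget $\rho$ | 0.25 | 0.50 | 0.75 |
|---|---|---|---|
| Best dense network or oblivious mask | 0.75 | 0.50 | 0.25 |
| Magnitude pruning | 0.60 | 0.21 | 0.027 |

*Table 1: Limiting GE in the standard model, in units of $M\psi(1)/2$, ignoring the rounding of node counts.*

## 5 Discussion and Future Work

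The results answer both questions of [1] for reweighted networks, in the settings above. As to how to prune, no criterion, retraining or change of width improves on magnitude pruning with rescaling. As to what to prune, edges go first and nodes go second. The whole advantage of sparse networks comes from the dependence of the mask on the teacher.

We conjecture that Theorem 2 extends to all budgets, with $\mathcal E(\rho)$ as the bound. The value $3/4$ comes from our estimates and is not a transition point. Activations with a quadratic component, such as ReLU, are not covered. Neither are correlated inputs, deeper students, or teachers whose width grows with $N$.

## Appendix A. GE as a Tensor Approximation Error

We replace the set of input indices by a probability space on which the teacher weights are exactly independent. We identify $L^2(\Omega)^{\otimes l}$ with $L^2(\Omega^l)$.

**Lemma 1.** *Given the teacher and a mask with budget $\rho$, there is a probability space $\Omega$ carrying a random set $A$ with $\mathbb E|A|\le\rho M$ and a vector $\xi\sim\nu^{\otimes M}$, with the following property. Every student on this mask has tensors*
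$$S_l=\sum_k b_{kl}\,u_k^{\otimes l},\qquad u_k\in L^2(\Omega),\quad u_k=0\text{ on }\{k\notin A\},\tag{1}$$
*such that, with $T_l=\sum_m\xi_m^{\otimes l}$,*
$$\sqrt{2\epsilon(f)}\ge\Big(\sum_{l\ge3}\|S_l-a_lT_l\|^2\Big)^{1/2}-o(1).\tag{2}$$
*Here $\xi_m=\sigma_m|\xi_m|$ for a uniform sign vector $\sigma$ independent of $|\xi|$, and the $o(1)$ term can be taken independent of the mask.*

*For a given sign-blind rule we may instead arrange that $\sigma$ is independent of $(A,|\xi|)$. For an oblivious rule we may arrange that $(\sigma,|\xi|)$ is independent of $A$.*

*Proof.* Let $\xi^{(i)}=(w^*_{1i},\dots,w^*_{Mi})$, giving zero entries independent random signs. Let $I$ be uniform on $\{1,\dots,N\}$ and put $A=A_I$. We first construct $\xi$ with $\mathbb E\|\xi-\xi^{(I)}\|^2=o(1)$.

Fix $\tau>0$. Partition $[0,1/\tau]^M$ into finitely many cells of diameter at most $\tau$, and let the rest of $[0,\infty)^M$ be one more cell. Group the indices $i$ by the cell of $|\xi^{(i)}|$. In the sign-blind case, group them by $A_i$ as well.

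There are boundedly many groups, and they are independent of the signs. By the law of large numbers, the joint law of the group of $I$ and the signs of $\xi^{(I)}$ is within $o(1)$ in total variation of a product law with uniform signs. Maximal coupling within each group gives a uniform $\sigma$, independent of the group, that agrees with those signs with probability $1-o(1)$.

Using only the cell of $I$ and fresh randomness, draw $|\xi|$ with the correct law so that it lies in that cell with probability $1-o(1)$. In the oblivious case, group by $A_i$ alone, couple the pair (signs, cell) to its limiting law within each group, and then draw $|\xi|$ within the resulting cell. Uniform integrability gives $\mathbb E\|\xi-\xi^{(I)}\|^2=o(1)$ when $\tau\to0$ slowly.

The map $w\mapsto w_I$ is an isometry from $\mathbb R^N$, with inner product $w\cdot w'/N$, into $L^2(\Omega)$. Let $u_k$ be the image of $w_k$, and let $e_m$ be the normalized image of $w_m^*$. The Hermite expansion is an isometry onto sequences of symmetric tensors, and a ridge function has rank-one components [5, 21]. Hence
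$$2\epsilon(f)\ge\sum_{l\ge3}\Big\|S_l-a_l\sum_me_m^{\otimes l}\Big\|^2.$$
Finally, $\sum_{l\ge3} a_l^2\|e_m^{\otimes l}-\xi_m^{\otimes l}\|^2=2\psi(1)-2\psi(\langle e_m,\xi_m\rangle)=o(1)$. The triangle inequality gives (2). ∎

## Appendix B. Properties of the Pruning Curve

**Lemma 2.** *In the standard model:*

*(a) $F(s)/s$ has a unique maximizer $s^*\in(0,1)$. The majorant $\widehat F$ is linear on $[0,s^*]$ and equals $F$ on $[s^*,1]$.*

*(b) Let $\psi_5(q)=\psi(q)-a_3^2q^3$. Then $\psi_5\circ h$ equals its least concave majorant on $[3/4,1]$.*

*Proof.* We have $h'(s)=t^2$ and $dh/dt=-2t^2\phi(t)$. Therefore
$$\frac{d}{dt}\log F'(s)=\frac2t(1-J),\qquad J=\frac{t^3\phi(t)}h\,R(h),\qquad R(q)=\frac{q\psi''(q)}{\psi'(q)}.$$
As $s$ decreases with $t$, the function $F$ is concave where $J<1$ and convex where $J>1$. The same criterion applies to $\psi_5$.

(a) With $w=\sqrt{4-q^2}$ we have $R=2(2+w)/w^2$. So $R\ge2$ and $qR'/R\le2q^2/w^2\le2/3$. Put $\theta=2t^2\phi(t)/h$. The bound $s\le2\phi(t)/t$ gives $\theta\ge t-1/t$. At a point where $J=1$ we also have $\theta=2/(tR)\le1/t$, and thus
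$$\frac{d\log J}{dt}\ge\frac3t-t+\theta-\frac23\theta\ge\frac2t-\frac2{3t}>0.$$
Since $J$ goes from $0$ to $\infty$, it crosses $1$ exactly once. So $F$ is strictly convex and then strictly concave. Together with $F(0)=0$ and $F'(1)=0$, this proves (a).

(b) Direct evaluation gives $\psi_5'(1)/\psi_5(1)<5.4$ and $\psi_5''(1)/\psi_5'(1)<4.6$. The ratio $q\psi_5''/\psi_5'$ is increasing, because $\psi_5$ has nonnegative coefficients. For $s\ge1/2$ we have $t\le0.68$ and $h\ge0.92$, so $J<0.7$. Hence $G=\psi_5\circ h/\psi_5(1)$ is concave on $[1/2,1]$.

At $s=3/4$ we have $t\le0.32$ and $1-h\le0.8t^3/3<0.009$. So $G(3/4)\ge0.95$ and $G'(3/4)\le0.56$, and the tangent there is at least $0.53+0.56s$ on $[0,3/4]$. Moreover $G\le h^5$, with $h(1/3)^5<0.82^5<0.38$ and $h(1/2)^5<0.93^5<0.70$. The tangent therefore dominates $G$ on $[0,1/3]$ and on $[1/3,1/2]$. The function equal to the tangent on $[0,3/4]$ and to $G$ on $[3/4,1]$ is thus a concave majorant. ∎

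## Appendix C. Proof of the Theorems

*Proof of Theorem 1.* Let $e_m=w_m^*/\|w_m^*\|$, and let $\bar e_m$ be $e_m$ with its pruned entries set to zero. The conditional expectation of node $m$ has Hermite tensors $a_l\bar e_m^{\otimes l}$. After the affine term is fitted,
$$2\epsilon(f)=\sum_{m,n}\big[\psi(e_m\cdot e_n)-2\psi(e_m\cdot\bar e_n)+\psi(\bar e_m\cdot\bar e_n)\big].$$
By the law of large numbers, $e_m\cdot\bar e_m=\|\bar e_m\|^2\to h(s_m)$. Given the magnitudes, each overlap with $m\ne n$ has mean zero and variance at most $\max_ie_{mi}^2=o(1)$. This proves the formula.

The point $(\rho,\widehat F(\rho))$ is a convex combination of two points on the graph of $F$. Use those two densities in the corresponding proportions, rounding down the number of nodes with the larger density. Rounding affects at most one node. ∎

*Proof of Theorems 3 and 4.* Apply Lemma 1, and take the functions $p_m$ of Lemma 3, which do not depend on $l$. Put $s_m(r)=\mathbb P(p_m>r)$. Then $\sum_m\int_0^1s_m(r)\,dr\le\rho M$ and $\mathbb E[\xi_m^2;\,p_m>r]\le h(s_m(r))$. Sum Lemma 4 over the degrees with $a_l\neq0$ to get
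$$\sum_{l\ge3}\|S_l-a_lT_l\|^2\ge M\psi(1)-\sum_m\int_0^1F(s_m(r))\,dr\ge M\big(\psi(1)-\widehat F(\rho)\big).\tag{3}$$
The last step is Jensen's inequality for the nondecreasing concave function $\widehat F$. Now use (2). ∎

*Proof of Theorem 2.* We may assume $\rho<1$. Inequality (3) restricted to $l\ge5$, together with Lemma 2(b), gives
$$\sum_{l\ge5}\|S_l-a_lT_l\|^2\ge M\big(\psi_5(1)-\psi_5(h(\rho))\big).$$
Lemma 5 applied to $S_3/a_3$ gives $\|S_3-a_3T_3\|^2\ge Ma_3^2(1-h(\rho)^3)$. Add the two bounds and use (2). ∎

*Proof of Theorem 5.* In Lemma 3(a), $p_m$ is a function of $A$, and so it is now independent of $\xi$. Thus $\mathbb E[\xi_m^2;\,p_m>r]=s_m(r)$. In (3) we may therefore replace $F(s)$ by $\psi(s)\le s\psi(1)$. Attainment is Theorem 1 with $s_m\in\{0,1\}$. ∎

*Proof of Corollary 1.* Combine Theorems 1 and 4 with Lemma 2(a). ∎

*Proof of Remark 2.* Flatten the slices $T_l(\omega,\cdot)$ and $S_l(\omega,\cdot)$ into matrices. The first has singular values $|\xi_m(\omega)|$, and the second has rank at most $|A(\omega)|$. The Eckart-Young theorem and the concavity of $h$ give $\|S_l-a_lT_l\|^2\ge Ma_l^2(1-h(\rho))$. On the other hand, $2\mathcal E(\rho)\le M\psi'(1)(1-h(\rho))$, and $\psi'(1)<3.3\,\psi(1)$. ∎

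## Appendix D. Proof of Lemmas

### D.1 A fractional mask on the teacher

We treat two cases.

- (a) $\sigma$ is independent of $(A,|\xi|)$, and $l\ge3$. Let $\mathcal G_m$ be the sigma-field generated by $(A,|\xi|)$.
- (b) $A$ is arbitrary, and $l\ge5$. Let $\mathcal G_m$ be generated by $|\xi_m|$.

In both cases the spaces $H_m=\sigma_mL^2(\mathcal G_m)$ are mutually orthogonal, and $\xi_m\in H_m$. The orthogonal projection onto $H_m$ is $P_mu=\sigma_m\mathbb E[\sigma_mu\mid\mathcal G_m]$.

Put $P_0=\mathrm{Id}-\sum_mP_m$. A tensor $S$ splits into orthogonal components $(P_{j_1}\otimes\dots\otimes P_{j_l})S$, indexed by words in $\{0,\dots,M\}$. If $S$ is symmetric, rearranging a word does not change the norm of its component. Write $S^{(m)}=P_m^{\otimes l}S$. We use the convention $0/0=0$.

**Lemma 3.** *In cases (a) and (b) there are functions $p_m:\Omega\to[0,1]$, not depending on $l$, with $\sum_m\mathbb Ep_m\le\mathbb E|A|$, such that each $S=S_l$ in (1) satisfies*
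$$\|S\|^2\ge\sum_m\mathbb E\Big[S^{(m)}(\omega_1,\dots,\omega_l)^2\Big(1+\sum_{j=1}^l\Big(\frac1{p_m(\omega_j)}-1\Big)\Big)\Big].\tag{4}$$
*In case (a), $p_m$ is a function of $A$.*

*Proof.* By symmetry it suffices to find numbers $N_m$ with
$$N_m\ge\mathbb E\frac{\|S^{(m)}(\omega,\cdot)\|^2}{p_m(\omega)},\qquad\|S\|^2\ge\sum_m\Big[\|S^{(m)}\|^2+l\big(N_m-\|S^{(m)}\|^2\big)\Big].\tag{5}$$

(a) Let $\Pi(\omega)$ be the projection onto $U(\omega)=\operatorname{span}\{u_k:k\in A(\omega)\}$. Put $p_m=\|P_m\Pi\|_{\rm op}^2$. Then $\sum_mp_m\le\operatorname{tr}\Pi\le|A|$.

Let $Q_m=(P_m\otimes\mathrm{Id}\otimes P_m^{\otimes(l-2)})S$ and $N_m=\|Q_m\|^2$. Since $A$ is $\mathcal G_m$-measurable, $P_mu_k$ vanishes on $\{k\notin A\}$. Therefore $Q_m(\omega,\cdot)\in U(\omega)\otimes H_m^{\otimes(l-2)}$, and
$$\|S^{(m)}(\omega,\cdot)\|^2\le p_m(\omega)\|Q_m(\omega,\cdot)\|^2.$$
This is the first part of (5). Next, $l(N_m-\|S^{(m)}\|^2)$ is the total squared norm of the words with exactly $l-1$ letters equal to $m$. For $l\ge3$ these families are disjoint for different $m$, which gives the second part.

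(b) Consider the subspace
$$V(\omega)=\operatorname{span}\Big\{\big((P_nu_k)^{\otimes2}\big)_{n=1}^M:k\in A(\omega)\Big\}\subseteq\bigoplus_{n=1}^MH_n^{\otimes2}.$$
Let $\tilde p_m(\omega)$ be the squared operator norm of the $m$th coordinate projection restricted to $V(\omega)$. As before, $\sum_m\tilde p_m\le\dim V\le|A|$. Put $p_m=\mathbb E[\tilde p_m\mid\mathcal G_m]$.

Define $X_{nm}(\omega)=(P_n^{\otimes2}\otimes P_m^{\otimes(l-3)})S(\omega,\cdot)$, and let $N_m=\mathbb E\sum_n\|X_{nm}\|^2$. The vector $(X_{nm})_n$ lies in $V(\omega)\otimes H_m^{\otimes(l-3)}$, so $\|X_{mm}\|^2\le\tilde p_m\sum_n\|X_{nm}\|^2$. Also $S^{(m)}(\omega,\cdot)=\sigma_m\mathbb E[\sigma_mX_{mm}\mid\mathcal G_m]$. Conditional Cauchy-Schwarz gives
$$\|S^{(m)}(\omega,\cdot)\|^2\le p_m(\omega)\,\mathbb E\Big[\sum_n\|X_{nm}\|^2\Bigm|\mathcal G_m\Big],$$
which is the first part of (5).

The quantity $\sum_m(N_m-\|S^{(m)}\|^2)$ is the sum of the squared norms of the nonconstant words $(j,n,n,m,\dots,m)$. We count how often each multiset of letters occurs.

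- If $n=m$, only one letter repeats. The multiset comes from one triple $(j,n,m)$ and has $l$ arrangements.
- If $n\ne m$, the repeated letters are exactly $n$ and $m$. The multiset comes from at most two triples and has at least $\binom l2\ge2l$ arrangements.

Every multiset thus has at least $l$ times as many arrangements as triples. This gives the second part of (5). ∎

**Lemma 4.** *If (4) holds, then for every real $a$,*
$$\|S-aT_l\|^2\ge a^2\sum_m\Big(1-\int_0^1\mathbb E[\xi_m^2;\,p_m>r]^l\,dr\Big).$$

*Proof.* The weight in (4) is at least $1/\min_jp_m(\omega_j)$. We have $\|T_l\|^2=M$ and $\langle S,\xi_m^{\otimes l}\rangle=\langle S^{(m)},\xi_m^{\otimes l}\rangle$. Minimizing pointwise over the values of $S^{(m)}$ gives
$$\|S-aT_l\|^2\ge a^2M-a^2\sum_m\mathbb E\Big[\min_jp_m(\omega_j)\prod_j\xi_m(\omega_j)^2\Big].$$
Now substitute $\min_jp_m(\omega_j)=\int_0^1\prod_j\mathbf 1\{p_m(\omega_j)>r\}\,dr$. ∎

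### D.2 The cubic term

**Lemma 5.** *Let $\xi\sim\mathcal N(0,I_M)$, $3/4\le\rho<1$ and $\mathbb E|A|\le\rho M$. Every tensor $S$ of order three of the form (1) satisfies $\|S-T_3\|^2\ge M(1-h(\rho)^3)$.*

*Proof.* Let $\mathbb P(|\xi_1|>t)=\rho$, $h_a=\mathbb E[\xi_1^2;\,|\xi_1|>a]$ and $h=h_t=h(\rho)$. Then $t\le0.32$ and $h\ge0.99$. Call $m$ *large* at $\omega$ if $|\xi_m(\omega)|>t$, and *small* otherwise.

**Step 1: expansion around magnitude pruning.** For $x\in\mathbb R$ let $a=\min(|x|,t)$ and define
$$y_x(x')=\frac{x'\,\mathbf 1\{|x'|>a\}}{\sqrt{h_a}},\qquad r(x)=\frac{|x|h_a}{th}.$$
The function $y_x$ is odd, has unit Gaussian norm, depends on $x$ only through $|x|$, and satisfies $|y_x(x')|\le|x'|/\sqrt h$.

For $|x|\ge t$ we have $r=|x|/t$. For $|x|<t$ the derivative of $r$ in $|x|$ is at least $(0.99-0.8t^3)/t\ge0.96/t$. So $r_m=r(\xi_m)$ exceeds $1$ exactly when $m$ is large. Since $|\xi_m|$ has density at most $0.8$, the density of $r_m$ is at most $\gamma:=0.27$.

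For fixed $\omega$, the functions $y_m^\omega(\omega')=y_{\xi_m(\omega)}(\xi_m(\omega'))$ are orthonormal. Put
$$S^*=\sum_m(\xi_m\mathbf 1\{|\xi_m|>t\})^{\otimes3},\qquad\Delta=\frac{S-S^*}{th},$$
$$D_{mn}(\omega)=\langle\Delta(\omega,\cdot,\cdot),y_m^\omega\otimes y_n^\omega\rangle,\qquad\delta_m=\sigma_mD_{mm}.$$
The symmetric matrix $X=D+\operatorname{diag}(\sigma_mr_m\mathbf 1\{m\text{ large}\})$ is a compression of $S(\omega,\cdot,\cdot)/(th)$. Hence $\operatorname{rank}X\le|A|$.

The $m$th term of $T_3-S^*$ is $\xi_m^{\otimes3}$ restricted to triples whose smallest $|\xi_m|$ is at most $t$. Splitting according to the position of this smallest entry gives $\langle\Delta,T_3-S^*\rangle=3th\,\mathbb E\sum_{m\text{ small}}r_m\delta_m$. Thus
$$\|S-T_3\|^2=M(1-h^3)+(th)^2\Big(\|\Delta\|^2-6\,\mathbb E\sum_{m\text{ small}}r_m\delta_m\Big).$$
The expected number of large indices is $\rho M\ge\mathbb E|A|$. It therefore suffices to prove
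$$\|\Delta\|^2\ge3\,\mathbb E\Theta,\qquad\Theta:=\#\{m\text{ large}\}-|A|+2\sum_{m\text{ small}}r_m\delta_m.\tag{6}$$

**Step 2: an inertia bound.** Let $[z]$ denote $z$ clipped to $[0,1]$, and let $\mu(z)=1-(1-[z])^2$. A symmetric matrix $Z$ with at most $d$ positive eigenvalues satisfies
$$d+\sum_{m\ne n}Z_{mn}^2\ge\sum_m\mu(Z_{mm}).\tag{7}$$
To see this, delete the indices with $Z_{mm}\le0$. For each index with $Z_{mm}>1$, divide its row and column by $\sqrt{Z_{mm}}$. The right side is unchanged. The off-diagonal sum does not increase, and neither does the number of positive eigenvalues, by interlacing and Sylvester's law of inertia [12]. If the resulting matrix has size $n_0$, then $\|Z-\mathrm{Id}\|_F^2\ge n_0-d$, which is (7).

Set $\beta=0.9$, $v_m=|r_m-1|$, and
$$\zeta_m=\begin{cases}(1+\beta v_m)^{-1}&m\text{ large},\\1-\beta v_m&m\text{ small},\end{cases}\qquad\pi_{mn}=\zeta_m\zeta_n\mathbf 1\{\sigma_m=\sigma_n\}.$$
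Apply (7) to $(\sqrt{\zeta_m\zeta_n}X_{mn})$ on the indices with $\sigma_m=1$, and to its negative on the indices with $\sigma_m=-1$. The numbers of positive and negative eigenvalues of $X$ sum to at most $|A|$. Hence
$$\Theta\le\sum_m\Phi_m+\sum_{m\ne n}\pi_{mn}D_{mn}^2,\qquad\Phi_m=\begin{cases}1-\mu(\zeta_m(r_m+\delta_m))&m\text{ large},\\2r_m\delta_m-\mu(\zeta_m\delta_m)&m\text{ small}.\end{cases}\tag{8}$$

**Step 3: the certificate.** We define a symmetric matrix $C(\omega)$. Put
$$\kappa_m=\frac{\zeta_m}{\sqrt{1-\zeta_m^2}},\qquad W_{mn}=\kappa_m\kappa_n\mathbf 1\{\sigma_m=\sigma_n\}.$$
For $m\ne n$ let $C_{mn}=\pi_{mn}D_{mn}$. Since $\pi_{mn}/(1-\pi_{mn})\le W_{mn}$,
$$\pi_{mn}D_{mn}^2\le2C_{mn}D_{mn}-C_{mn}^2-C_{mn}^2/W_{mn}.\tag{9}$$

On the diagonal let $C_{mm}=-\sigma_mq_m$ for large $m$ and $C_{mm}=\sigma_mq_m$ for small $m$. We choose $q_m\in[0,1]$ so that
$$\Phi_m\le2C_{mm}D_{mm}-C_{mm}^2-\Psi_m-\Psi'_m,\tag{10}$$
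$$\Psi_m:=2v_mq_m(1-\beta+\beta q_m),\qquad\Psi'_m:=\beta^2v_m^2q_m^2\,\mathbf 1\{m\text{ large}\}.$$
Dropping the index $m$, the choice is as follows.

- If $m$ is large, let $\theta=[1-\zeta(r+\delta)]$ and $q=\zeta\theta$. Then
$$\Phi=\theta^2\le2\theta(1-\zeta r-\zeta\delta)-\theta^2=-2q\delta-2(1-\beta)vq-(1+\beta v)^2q^2.$$
- If $m$ is small and $\Phi\le0$, let $q=0$.
- If $m$ is small and $\Phi>0$, then $\delta>0$. Let $\theta=[\zeta\delta]$ and $q=r-\zeta(1-\theta)$. Then $\Phi=2q\delta-\theta^2$, so $0<q\le r\le1$. Moreover
$$\theta^2=\frac{(q+(1-\beta)v)^2}{(1-\beta v)^2}\ge(1+2\beta v)q^2+2(1-\beta)vq.$$

This proves (10) in every case. Write
$$O=\sum_{m\ne n}\mathbb E\frac{C_{mn}^2}{W_{mn}},\qquad\Sigma=\sum_m\mathbb E\Psi_m,\qquad\Sigma'=\sum_m\mathbb E\Psi_m'.$$
These are finite, because $C_{mn}^2/W_{mn}\le D_{mn}^2$ and $v_mq_m\le1/\beta$.

Let $Y_1(\omega,\cdot,\cdot)=\sum_{m,n}C_{mn}(\omega)\,y_m^\omega\otimes y_n^\omega$. Let $Y_2,Y_3$ be its cyclic shifts, $Y=Y_1+Y_2+Y_3$, and $B=\langle Y_1,Y_2\rangle$. By (8)-(10),
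$$\|\Delta\|^2\ge2\langle\Delta,Y\rangle-\|Y\|^2=3\,\mathbb E\big[2\langle C,D\rangle-\|C\|_F^2\big]-6B\ge3\,\mathbb E\Theta+3(O+\Sigma+\Sigma'-2B).$$
So (6) follows once we show
$$2B\le O+\Sigma+\Sigma'.\tag{11}$$

**Step 4: one-dimensional estimates.** On each of the events "small" and "large", $v_m$ has density at most $\gamma$, and $\kappa_m$ decreases in $v_m$. Integrating over $[0,1]$ and $[0,1/\gamma]$ respectively gives
$$\mathbb E\kappa_m\le\frac\gamma\beta\Big(1+\operatorname{arccosh}\Big(1+\frac\beta\gamma\Big)\Big)<0.95.$$
For large $m$ we have $\kappa_m\le1/(\beta\sqrt{r_m^2-1})$ and $|\xi_m|=tr_m$. So in all cases $\kappa_m\xi_m^2\le t^2\kappa_m+t|\xi_m|/\beta$, which gives $\mathbb E[\kappa_m\xi_m^2]<0.39$. Consequently, for $m\neq n$,
$$\mathbb EW_{mn}\le\tfrac12,\qquad\mathbb E[W_{mn}\xi_m^2]/h\le\alpha:=0.19.\tag{12}$$

For $z\ge0$ let $\Psi^*(z,v)=\max_{0\le q\le1}[2zq-2vq(1-\beta+\beta q)]$. The maximizer exceeds $q\in(0,1)$ exactly when $v<z/(1-\beta+2\beta q)$. Differentiating in $z$ therefore gives
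$$\gamma\int_0^\infty\Psi^*(z,v)\,dv=\frac{\gamma z^2}{2\beta}\log\frac{1+\beta}{1-\beta}\le Lz^2,\qquad L:=0.45.\tag{13}$$

**Step 5: the overlap.** Let $\omega,\omega'$ be independent, and write $\xi=\xi(\omega)$ and $\eta=\xi(\omega')$. Then $B=\sum_{m,n,j}B_{mnj}$, where
$$B_{mnj}=\mathbb E\big[C_{mj}(\omega)\,C_{nj}(\omega')\,y_{\xi_m}(\eta_m)\,y_{\eta_n}(\xi_n)\,\chi_j\big],\qquad\chi_j=\langle y_{\xi_j},y_{\eta_j}\rangle\in[0,1].$$
For $m\ne j$ put $\bar C_{mj}=\mathbb E[C_{mj}\mid\xi_m,\xi_j]$ and $o_{mj}=\mathbb E[\bar C_{mj}^2/W_{mj}]$. Let $O_0=\sum_{m\neq j} o_{mj}$. There are four kinds of terms.

*(i) $m,n,j$ distinct.* Let $C_{mj}^n=\mathbb E[C_{mj}\mid\xi_m,\xi_j,\xi_n]-\bar C_{mj}$ and $o_{mj}^n=\mathbb E[(C_{mj}^n)^2/W_{mj}]$. Given $(\xi_m,\xi_j)$, the variables $C_{mj}^n$ are centered and mutually orthogonal. Since $W_{mj}$ depends only on $(\xi_m,\xi_j)$, Bessel's inequality gives $\sum o_{mj}^n\le O-O_0$.

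The kernel in $B_{mnj}$ is odd in $\xi_n$ and in $\eta_m$. We may therefore replace $C_{mj}$ and $C_{nj}$ by $C_{mj}^n$ and $C_{nj}^m$. Integrating over $\eta_m$ and $\xi_n$ first,
$$\mathbb E\big[W_{mj}(\omega)W_{nj}(\omega')\,y_{\xi_m}(\eta_m)^2\,y_{\eta_n}(\xi_n)^2\big]=(\mathbb EW_{mj})^2\le\tfrac14.$$
By Cauchy-Schwarz, $|B_{mnj}|\le\frac12(o_{mj}^n\,o_{nj}^m)^{1/2}$. These terms sum to at most $(O-O_0)/2$.

*(ii) $m=n\ne j$.* By (12), $B_{mmj}\le(\mathbb E|\bar C_{mj}\xi_m|)^2/h\le\alpha\,o_{mj}$. These terms sum to at most $\alpha O_0$.

*(iii) $n=j\ne m$, and symmetrically $m=j\ne n$.* For fixed $j$ we have $\sum_{m\ne j}B_{mjj}=\mathbb E[C_{jj}(\omega')G(\eta)]$, where
$$G(\eta)=\mathbb E_{\xi_j}\Big[y_{\eta_j}(\xi_j)\,\chi_j\sum_{m\ne j}G_m\Big],\qquad G_m(\xi_j,\eta_m)=\mathbb E_{\xi_m}\big[\bar C_{mj}\,y_{\xi_m}(\eta_m)\big].$$
Thus $|G|\le\bar G:=h^{-1/2}\,\mathbb E_{\xi_j}\big|\xi_j\sum_mG_m\big|$, and $\bar G$ does not depend on $\eta_j$.

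For fixed $\xi_j$, each $G_m$ is odd in $\eta_m$, so the $G_m$ are orthogonal. Also
$$\mathbb E_\eta G_m^2\le(\mathbb E_{\xi_m}|\bar C_{mj}|)^2\le\mathbb E_{\xi_m}[W_{mj}]\;\mathbb E_{\xi_m}[\bar C_{mj}^2/W_{mj}],$$
and the first factor is the same for all $m$. Minkowski's inequality, Cauchy-Schwarz in $\xi_j$ and (12) now give $\mathbb E\bar G^2\le\alpha\sum_mo_{mj}$.

The function $G$ is even in $\eta_j$, whereas the sign prescribed for $C_{jj}$ in Step 3 is odd in $\eta_j$. Let $E$ be the event that $G$ is nonzero and has this prescribed sign. Given $|\eta_j|$ and the other coordinates of $\eta$, the event $E$ has probability at most $1/2$. Moreover $C_{jj}G\le q_j\bar G\mathbf 1_E$, and $v_j$ is independent of $\bar G$ with density at most $2\gamma$. By (13), for every $z>0$,
$$2z\,\mathbb E[C_{jj}G]-\mathbb E\Psi_j\le\mathbb E\big[\mathbf 1_E\,\Psi^*(z\bar G,v_j)\big]\le Lz^2\,\mathbb E\bar G^2.$$
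Optimizing over $z$ gives $\mathbb E[C_{jj}G]\le(L\,\mathbb E\Psi_j\,\mathbb E\bar G^2)^{1/2}$. Summing over $j$, the two families together contribute at most $2\sqrt{\alpha L\,O_0\Sigma}\le0.3(O_0+\Sigma)$.

*(iv) $m=n=j$.* The product $y_{\xi_m}(\eta_m)y_{\eta_m}(\xi_m)$ vanishes unless both $|\xi_m|$ and $|\eta_m|$ exceed $t$. Hence
$$B_{mmm}=\frac{t^2}h\,\mathbb E[q_m(1+v_m);\,m\text{ large}]^2.$$
Applying (13) with constant $z$ gives $\mathbb E[q_m;\,m\text{ large}]^2\le L\,\mathbb E\Psi_m$. Cauchy-Schwarz gives $\mathbb E[q_mv_m;\,m\text{ large}]^2\le\mathbb E\Psi_m'/\beta^2$. These terms therefore sum to at most
$$\frac{2t^2}h\big(L\Sigma+\Sigma'/\beta^2\big)\le0.1\,\Sigma+0.26\,\Sigma'.$$

Adding (i)-(iv),
$$2B\le(O-O_0)+(0.38+0.6)\,O_0+(0.6+0.2)\,\Sigma+0.52\,\Sigma'\le O+\Sigma+\Sigma'.$$
This proves (11), and with it the lemma. ∎
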